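\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\pre}{\mathrm{Pre}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Deterministic Submodular Maximization over\\ Any $p$-Set System in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a non-negative submodular function over a $p$-set system
with $n$ elements and rank $r$. The fastest known algorithms with greedy-quality guarantees
scan the ground set once for each of $\Theta(\frac1\epsilon\log\frac r\epsilon)$ thresholds.
We show that the dependence on $r$ can be removed. For monotone functions, we obtain the
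greedy ratio $\frac{1-\epsilon}{p+1}$ deterministically in
$\bO(\frac n\epsilon\log\frac p\epsilon)$ time, counting both value and independence queries.
For non-monotone functions, we obtain $\frac{1-\epsilon}{2p+2}$ in the same time, and
$\frac{1-\epsilon}{p+2+1/p}$ in $n\cdot\mathrm{poly}(p/\epsilon)$ time, again deterministically.
For fixed $p$ and $\epsilon$ these running times are linear, which is optimal even for
randomized algorithms. The main tool is a single scan that grows many disjoint sets and
assigns to each element its own short window of thresholds. Greedy search can then ignore
the element outside that window. The method also handles any fixed number of additional
knapsack constraints in linear time.
\end{abstract}

\section{Introduction}

Many selection problems, including data summarization, sensor placement and influence
maximization, ask for a feasible set that maximizes a submodular function. Their ground
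sets are large and their objectives are expensive to evaluate, so the number of oracle
queries per element largely decides which algorithms can be used.

The $p$-set systems are the classical setting of the greedy algorithm. They include
matroids, matchings, intersections of $p$ matroids, $p$-matchoids and $p$-extendible
systems. For a monotone objective, Fisher et al.~\cite{fnw} proved that greedy has ratio
$\frac1{p+1}$, with $\bO(nr)$ queries. The decreasing thresholds of Badanidiyuru and
Vondr\'ak~\cite{bv} reduce the cost to $\bO(\frac n\epsilon\log\frac r\epsilon)$.
There is little room to improve the ratio, since polynomially many queries cannot beat
$\frac{1}{p+1/2}$ by a constant~\cite{fhk}.

For a non-monotone objective, the TwinGreedyFast algorithm of Han et al.~\cite{han} grows
two disjoint solutions under decreasing thresholds. It has deterministic ratio
$\frac1{2p+2}-\epsilon$ and the same nearly-linear cost. The denominator was reduced to
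$p+\bO(\sqrt p)$ in~\cite{fhk,cui}. All these algorithms pay a logarithmic factor.
For a cardinality or knapsack constraint, this factor has been
removed~\cite{quick,clean}, because an estimate of the optimum identifies one short range
of thresholds that serves all elements. No such range exists for a $p$-set system, where
the optimum may draw equal value from $\log r$ different scales. Lazy evaluation does not
help either, as the marginal gain of an element can fall in step with the threshold. To our
knowledge, the best ratio previously obtained with $\bO(n)$ queries is
$\Omega(1/(p^2\log p))$~\cite{haba}. This leaves the question of whether the guarantee of
greedy can be obtained with a constant number of queries per element.

In this paper we show that it can, without randomization. Our algorithm WindowGreedy
(Theorem~\ref{thm:window}) has ratio $\frac{1-\epsilon}{p+1}$ for monotone objectives and
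$\frac{1-\epsilon}{2p+2}$ for non-monotone ones, in $\bO(\frac n\epsilon\log\frac p\epsilon)$
time. In particular, the $\frac14-\epsilon$ ratio of~\cite{han} for a matroid needs only
$\bO(\frac n\epsilon\log\frac1\epsilon)$ time. A second algorithm, PricedGreedy
(Theorem~\ref{thm:priced}), has ratio $\frac{1-\epsilon}{p+2+1/p}$ for non-monotone
objectives and is still linear in $n$. Feldman et al.~\cite{fhk} obtained this ratio for the
narrower class of $p$-extendible systems, and its denominator is within an additive constant
of their hardness bound. Our claim of novelty concerns the running time at which these
ratios are reached. Table~\ref{tab} gives a comparison.

Our approach is to let the range of thresholds depend on the element. A preliminary scan,
TwinCaps, gives each element $e$ a \emph{cap} $w(e)$, and greedy search examines $e$ only
at thresholds between $2^{-D}w(e)$ and $w(e)$. Skipping the lower thresholds is harmless
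because every independent set has bounded total cap. To justify skipping the higher ones,
TwinCaps grows $K$ disjoint sets, each of which already reduces the marginal gain of $e$ to
at most $w(e)$. Any value that the caps hide is therefore available $K$ times over, and we
show that greedy search cannot block many of these copies. The resulting relative error is
$D/K$, while $D$ only has to grow like $\log K$. Both parameters can thus be chosen
independently of $n$ and $r$. The caps also supply the step sizes for a price adjustment
process, which gives the better non-monotone ratio after a constant number of rounds.

\begin{table}[t]
\caption{Approximation for Submodular Maximization over a $p$-Set System}
\label{tab}
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithms & Objective & Ratio & Time Complexity & Type\\
\midrule
Fisher et al.~\cite{fnw} & Monotone & $1/(p+1)$ & $\bO(nr)$ & Det.\\
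Threshold greedy~\cite{bv,han} & Monotone & $(1-\epsilon)/(p+1)$ &
  $\bO(\frac n\epsilon\log\frac r\epsilon)$ & Det.\\
Haba et al.~\cite{haba} & Monotone & $\Omega(1/(p^2\log p))$ & $\bO(n)$ queries & Det.\\
Han et al.~\cite{han} & General & $1/(2p+2)-\epsilon$ &
  $\bO(\frac n\epsilon\log\frac r\epsilon)$ & Det.\\
Feldman et al.~\cite{fhk} & General & $(1-\epsilon)/(p+\bO(\sqrt p))$ &
  $\tilde\bO(n/\epsilon)$ for fixed $p$ & Det.\\
Cui et al.~\cite{cui} & General & $(1-\epsilon)/(1+\sqrt p)^2$ &
  $\bO(\frac n\epsilon\log\frac r\epsilon)$ & Rand.\\
\midrule
WindowGreedy (Alg.~2) & Monotone & $(1-\epsilon)/(p+1)$ &
  $\bO(\frac n\epsilon\log\frac p\epsilon)$ & Det.\\
WindowGreedy (Alg.~2) & General & $(1-\epsilon)/(2p+2)$ &
  $\bO(\frac n\epsilon\log\frac p\epsilon)$ & Det.\\
PricedGreedy (Alg.~3) & General & $(1-\epsilon)/(p+2+1/p)$ &
  $n\cdot\mathrm{poly}(p/\epsilon)$ & Det.\\
\bottomrule
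\end{tabular}
\end{table}

\subsection{Related Work}

Non-monotone objectives over $p$-set systems were first handled by running greedy
repeatedly~\cite{gupta,fantom}. Growing disjoint solutions at the same time appears
in~\cite{aks,interlace,han,fhk}. The selection rule of WindowGreedy follows~\cite{han,fhk},
and its accounting for optimal elements taken by another solution follows~\cite{han}.

The closest predecessor of TwinCaps is the streaming algorithm of Haba et al.~\cite{haba},
which builds on Crouch and Stubbs~\cite{cs}. It keeps one independent set for each scale of
marginal gain, and its scan is essentially TwinCaps with $K=1$. Disjoint sets that share an
independence constraint appear in the Split procedure of~\cite{bfg,bf}. Running a crude
algorithm first in order to shorten a list of thresholds is the plan
of~\cite{quick,clean}. What we add is the use of many disjoint sets to define a window for
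each element, and the proof that these windows lose only a $1-\epsilon$ factor. The prices
in PricedGreedy are Lagrange multipliers. Using an approximation algorithm to obtain a
distribution with prescribed marginals goes back to Carr and Vempala~\cite{cv}, and our
update and its quadratic potential are those of a virtual queue~\cite{neely}.

More is known for constraints with an exchange property. For matroids and $p$-matchoids,
swapping gives constant ratios with linearly many value queries~\cite{exactn}, and gives the
monotone greedy ratio in a constant number of passes~\cite{htw}. These algorithms must also
search for the elements to swap out. They do not extend to $p$-set systems, where one
insertion can force many deletions. For a single matroid, algorithms that are not linear-time
reach better ratios than ours~\cite{bf,clsz,terao}, and the same is true for intersections of
many matroids~\cite{fw,st}. Random-order streams over $p$-set systems are studied
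in~\cite{bfls,onepass}.

\section{Preliminaries}

Let $\N$ be a ground set of $n\ge2$ elements. We write $S+e$ for $S\cup\{e\}$, $f(e\mid S)$
for $f(S+e)-f(S)$, and $[m]$ for $\{1,\dots,m\}$. Throughout, $f:2^\N\to\mathbb R_{\ge0}$ is
submodular, that is, $f(e\mid Y)\le f(e\mid X)$ whenever $X\subseteq Y$ and $e\notin Y$. It is
monotone if no marginal gain is negative. For a function $x$ on elements, $x(S)$ means
$\sum_{e\in S}x(e)$.

An independence system $(\N,\I)$ has a non-empty family $\I$ that is closed under taking
subsets. A base of $Y\subseteq\N$ is a maximal independent subset of $Y$. The system is a
$p$-set system, for a real $p\ge1$, if the sizes of any two bases of the same set differ by a
factor of at most $p$. Since an independent subset extends to a base,
\begin{equation}\label{eq:base}
|X|\le p|S|\quad\text{whenever $S$ is a base of $Y$ and $X\subseteq Y$ is independent.}
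\end{equation}
The problem is $\max\{f(S):S\in\I\}$. We denote an optimal solution by $O$ and the largest
size of an independent set by $r$. A value query, an independence query and an arithmetic
operation (including powers, logarithms and rounding) each take unit time.

We use one known result. Lemma~2.2 of~\cite{bfns} states that if $\psi$ is non-negative and
submodular, and a random set $R$ contains each element with probability at most $q$, then
$\mathbb E[\psi(R)]\ge(1-q)\psi(\emptyset)$. Apply it to $\psi=f(X\cup\cdot)$. If every element
lies in at most $qm$ of the sets $R_1,\dots,R_m$, then for every $X\subseteq\N$,
\begin{equation}\label{eq:avg}
\frac1m\sum\nolimits_{i=1}^m f(X\cup R_i)\ge(1-q)f(X).
\end{equation}

We delete every $e$ with $\{e\}\notin\I$ and put $M=\max_e f(e\mid\emptyset)$. If $M\le0$, the
empty set is optimal, so we assume $0<M\le f(O)$. Given $\epsilon\in(0,1)$, let
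$h=\lceil10/\epsilon\rceil$, let $D$ be the least positive integer with $2^D\ge9p^2h^2D$, and put
\[
K=hD,\qquad C=9p^2K,\qquad \theta=1+1/h,\qquad J=\lceil\log_2n\rceil .
\]
Then $D=\bO(\log\frac p\epsilon)$, $2^{-D}C\le1/h$, $2^{1/h}\le\theta$ and $1/\theta\ge1-1/h$.

\section{The TwinCaps Algorithm}

TwinCaps (Alg.~1) scans the ground set once, in any order. It maintains $K$ disjoint
\emph{twins} $A_1,\dots,A_K$ and $J$ disjoint \emph{buckets} $B_0,\dots,B_{J-1}$, which are two
partitions of the same set. The cap of an element is its largest marginal gain with respect
to a twin, rounded up to the form $2^{-j}M$. If $j<J$ and bucket $j$ stays independent, the
element joins that bucket and that twin. Thus marginal gains are measured in the twins,
while independence is tested in the buckets. A twin need not be independent.

\begin{algorithm}[h]
$A_k\gets\emptyset$ for $k\in[K]$; \ $B_j\gets\emptyset$ for $0\le j<J$\;
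\ForEach{$e\in\N$}{
  $k\gets\arg\max_{i\in[K]}f(e\mid A_i)$; \ $g(e)\gets f(e\mid A_k)$\;
  $j\gets$ the largest integer in $\{0,\dots,J\}$ with $2^{-j}M\ge g(e)$; \ $w(e)\gets2^{-j}M$\;
  \lIf{$j<J$ and $B_j+e\in\I$}{$A_k\gets A_k+e$; \ $B_j\gets B_j+e$}
}
\Return{$w$}
\caption{$\mathsf{TwinCaps}(\N,\I,f,K)$}
\end{algorithm}

The index $j$ exists because $g(e)\le M$. We call it the \emph{level} of $e$. An element of
level less than $J$ satisfies $w(e)/2<g(e)\le w(e)$.

\begin{definition}
Consider the sets held when TwinCaps returns, and let $A=\bigcup_kA_k=\bigcup_jB_j$. For
$e\in\N$, let $\pre(e,A_k)$ be the set of elements of $A_k$ scanned before $e$. For
$S\subseteq\N$ and $e\notin S$, the capped gain of $e$ with respect to $S$ is
\[
\mu_S(e)=\max\bigl\{0,\ \min\{w(e),f(e\mid S)\}\bigr\}.
\]
\end{definition}

The singleton values of an independent set can add up to $r\cdot f(O)$, which is why the usual
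thresholds span a range of about $r/\epsilon$. The first lemma says that the caps of an
independent set add up to a constant multiple of $f(O)$. All lemmas are proved in Appendix~A.

\begin{lemma}\label{lem:mass}
We have $w(A)\le4pKf(O)$, and $w(X)\le p\,w(A)+M$ for every $X\in\I$. Consequently,
$w(X)+w(A)/K\le Cf(O)$ for every $X\in\I$.
\end{lemma}

The analysis of greedy bounds $f(S\cup X)-f(S)$ by the sum of the marginal gains of the
elements of $X$. The second lemma lets us use capped gains instead. In exchange, we must also
count the capped gains of $A$, but only with coefficient $1/K$.

\begin{lemma}\label{lem:cap}
For all $S,X\subseteq\N$,
\[
(1-1/K)\,f(S\cup X)\le f(S)+\mu_S(X\setminus S)+\mu_S(A\setminus S)/K .
\]
\end{lemma}

Both lemmas hold for all the sets in their statements at once. Hence one run of TwinCaps
serves any number of later greedy searches.

\section{The WindowGreedy Algorithm}

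WindowGreedy (Alg.~2) grows $\ell$ disjoint independent sets under decreasing thresholds. It
examines an element $e$ only while the threshold lies in the \emph{window}
$[2^{-D}w(e),w(e)]$. It also takes prices $\lambda:\N\to\mathbb R_{\ge0}$, which are zero until
Section~\ref{sec:priced}. The variable $t(e)$ records the threshold at which $e$ is selected,
and it stays zero if $e$ is never selected.

\begin{algorithm}[h]
$S_i\gets\emptyset$ for $i\in[\ell]$; \ $t(e)\gets0$ for $e\in\N$\;
\For{$a=0,1,\dots,h(J+D)$}{
  $\tau\gets2^{-a/h}M$\;
  \ForEach{$e\notin S_1\cup\dots\cup S_\ell$ with $2^{-D}w(e)\le\tau\le w(e)$}{
    \If{some $i\in[\ell]$ has $S_i+e\in\I$ and $\min\{w(e),f(e\mid S_i)\}\ge\tau+\lambda(e)$}{
      $S_i\gets S_i+e$ for the first such $i$; \ $t(e)\gets\tau$\;
    }
  }
}
\Return{$S^*\gets\arg\max_{S\in\{S_1,\dots,S_\ell\}}f(S)$}
\caption{$\mathsf{WindowGreedy}(\N,\I,f,w,\lambda,\ell)$}
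\end{algorithm}

To apply Lemma~\ref{lem:cap}, we need to bound the capped gains left in $O$ and in $A$. Roughly,
an element that ends with a capped gain inside its window was rejected by the constraint at
that threshold. By~\eqref{eq:base}, a partial solution of size $s$ can block at most $ps$
elements of $O$. The set $A$ is not independent, but at any one scale only $D$ of its buckets
matter, so the corresponding bound for $A$ is $Dps$. The next lemma makes this precise.

\begin{lemma}\label{lem:window}
When WindowGreedy returns, each $S\in\{S_1,\dots,S_\ell\}$ satisfies
$t(S)\le f(S)-\lambda(S)$ and
\begin{align}
\mu_S(O\setminus S)&\le\lambda(O\setminus S)+2^{-D}w(O)
   +\theta\bigl[p\,t(S)-t(O\cap S)+t(O\setminus S)\bigr],\label{eq:O}\\
\mu_S(A\setminus S)&\le\lambda(A\setminus S)+2^{-D}w(A)
   +\theta\bigl[Dp\,t(S)+t(A\setminus S)\bigr].\label{eq:A}
\end{align}
\end{lemma}

The three lemmas give our first main result.

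\begin{theorem}\label{thm:window}
Let $(\N,\I)$ be a $p$-set system. TwinCaps followed by WindowGreedy with $\lambda=0$ runs in
$\bO(\frac{\ell n}\epsilon\log\frac p\epsilon)$ time and returns $S^*\in\I$ such that:
\begin{enumerate}
\item If $f$ is monotone and $\ell=1$, then $f(S^*)\ge\frac{1-\epsilon}{p+1}f(O)$.
\item If $\ell\ge2$, then $f(S^*)\ge(1-\epsilon)\frac{\ell-1}{\ell(p+\ell-1)}f(O)$, whether or
not $f$ is monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
We substitute \eqref{eq:O} and \eqref{eq:A} into Lemma~\ref{lem:cap} with $X=O$. By
Lemma~\ref{lem:mass}, the two terms containing $2^{-D}$ contribute
\begin{equation}\label{eq:err}
2^{-D}\bigl(w(O)+w(A)/K\bigr)\le2^{-D}Cf(O)\le f(O)/h .
\end{equation}

Suppose $\ell=1$ and write $S=S_1$. Then $t$ vanishes outside $S$. Using $K\ge h$ and
$1+D/K=\theta$, we get, for arbitrary prices,
\begin{equation}\label{eq:single}
\Bigl(1-\frac1h\Bigr)f(S\cup O)\le f(S)+\theta^2p\,t(S)+\lambda(O\setminus S)
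+\frac{\lambda(A\setminus S)}K+\frac{f(O)}h .
\end{equation}
If $\lambda=0$ and $f$ is monotone, this gives $(1-2/h)f(O)\le\theta^2(p+1)f(S)$. Hence
$f(S)\ge\frac{1-4/h}{p+1}f(O)$, which proves the first part.

Suppose $\ell\ge2$ and $\lambda=0$. Let $F=\sum_if(S_i)$, so that $t(\N)\le F$. As the sets $S_i$
are disjoint and $t$ vanishes outside their union,
\[
\sum\nolimits_i\bigl[t(O\setminus S_i)-t(O\cap S_i)\bigr]=(\ell-2)\,t(O)\le(\ell-2)F,
\qquad \sum\nolimits_it(A\setminus S_i)\le(\ell-1)F .
\]
Also $\sum_if(S_i\cup O)\ge(\ell-1)f(O)$ by~\eqref{eq:avg}. Summing the substituted inequality
over $S_1,\dots,S_\ell$ yields
\begin{align*}
\Bigl(1-\frac1h\Bigr)(\ell-1)f(O)
&\le F+\theta(p+\ell-2)F+\frac{\theta(Dp+\ell-1)}KF+\frac\ell hf(O)\\
&\le\theta^2(p+\ell-1)F+\frac\ell hf(O).
\end{align*}
Since $\ell\le2(\ell-1)$ and $F\le\ell f(S^*)$, we obtain
\begin{equation}\label{eq:multi}
f(S^*)\ge\Bigl(1-\frac5h\Bigr)\frac{\ell-1}{\ell(p+\ell-1)}f(O),
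\end{equation}
which proves the second part.

TwinCaps takes $\bO(nK)$ time. A window contains $hD+1$ thresholds, and one examination of an
element takes $\bO(\ell)$ time. After a counting sort by level, the elements whose windows
contain $\tau$ form an interval of the sorted list, and both ends of the interval only move
forward. The total time is therefore $\bO(\ell nhD+h(J+D))=\bO(\ell nhD)$.
\end{proof}

Taking $\ell=2$ gives the ratio $\frac{1-\epsilon}{2p+2}$, and taking
$\ell=1+\lceil\sqrt p\rceil$ gives at least $\frac{1-\epsilon}{p+2\sqrt p+2}$.

Linear dependence on $n$ is necessary. Let $f(S)=|S|$ and $\I=\{\emptyset,\{e^*\}\}$ for a
uniformly random $e^*$. Only independence queries on singletons carry information, so an
algorithm making $q$ queries outputs $\{e^*\}$ with probability at most $(q+1)/n$. Any constant
expected ratio thus requires $\Omega(n)$ queries, even for a matroid.

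\section{The PricedGreedy Algorithm}\label{sec:priced}

The $\sqrt p$ term above comes from disjointness. More solutions strengthen~\eqref{eq:avg}, but
each of them then loses more elements of $O$ to the others. PricedGreedy (Alg.~3) lets its
solutions overlap and charges a price for elements that are used too often. It runs
WindowGreedy repeatedly with $\ell=1$. After each round, the price of a selected element rises by
$p$ steps, and every other price falls by one step, stopping at zero. The step of an element is
a fixed fraction of its cap.

\begin{algorithm}[h]
$w\gets\mathsf{TwinCaps}(\N,\I,f,K)$\;
$Z\gets2p^2hC$; \ $T\gets\lceil h(Z+p)\rceil$; \ $z_1(e)\gets0$ for $e\in\N$\;
\For{$s=1,\dots,T$}{
  $\lambda_s(e)\gets z_s(e)\,w(e)/Z$ for $e\in\N$\;
  $R_s\gets\mathsf{WindowGreedy}(\N,\I,f,w,\lambda_s,1)$\;
  $z_{s+1}(e)\gets z_s(e)+p$ for $e\in R_s$; \
  $z_{s+1}(e)\gets\max\{0,z_s(e)-1\}$ for $e\notin R_s$\;
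}
\Return{$S^*\gets\arg\max_{S\in\{R_1,\dots,R_T\}}f(S)$}
\caption{$\mathsf{PricedGreedy}(\N,\I,f,\epsilon)$}
\end{algorithm}

The next lemma shows that no element is used in much more than a $\frac1{p+1}$ fraction of the
rounds, and that the price terms in~\eqref{eq:single} cost almost nothing on average. It is
Lemma~\ref{lem:mass} that allows the number of rounds to be independent of $n$ and $r$.

\begin{lemma}\label{lem:price}
Every element lies in at most $\theta T/(p+1)$ of the sets $R_1,\dots,R_T$. Moreover,
\[
\frac1T\sum\nolimits_{s=1}^T\bigl[\lambda_s(\N\setminus R_s)-p\,\lambda_s(R_s)\bigr]\le\frac{f(O)}h .
\]
\end{lemma}

\begin{theorem}\label{thm:priced}
For every $p$-set system and every non-negative submodular $f$, PricedGreedy returns $S^*\in\I$
with $f(S^*)\ge\frac{1-\epsilon}{p+2+1/p}f(O)$, in
$\bO\bigl(n(p/\epsilon)^4\log^2(p/\epsilon)\bigr)$ time.
\end{theorem}

\begin{proof}
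Apply \eqref{eq:single} to round $s$. Its two price terms sum to at most
$(1+1/K)\lambda_s(\N\setminus R_s)\le\theta^2\lambda_s(\N\setminus R_s)$, and
$t(R_s)\le f(R_s)-\lambda_s(R_s)$ by Lemma~\ref{lem:window}. Therefore
\begin{equation}\label{eq:round}
\Bigl(1-\frac1h\Bigr)f(R_s\cup O)\le\theta^2(p+1)f(R_s)
+\theta^2\bigl[\lambda_s(\N\setminus R_s)-p\,\lambda_s(R_s)\bigr]+\frac{f(O)}h .
\end{equation}
By Lemma~\ref{lem:price} and~\eqref{eq:avg},
\[
\frac1T\sum\nolimits_sf(R_s\cup O)\ge\Bigl(1-\frac\theta{p+1}\Bigr)f(O)
\ge\Bigl(1-\frac1h\Bigr)\frac p{p+1}f(O).
\]
We average \eqref{eq:round} over $s$, use Lemma~\ref{lem:price} for the bracket, and divide by
$\theta^2$. This gives
\begin{equation}\label{eq:final}
\Bigl(1-\frac4h\Bigr)\frac p{p+1}f(O)\le(p+1)f(S^*)+\frac2hf(O).
\end{equation}
As $\frac p{p+1}\ge\frac12$, it follows that $f(S^*)\ge(1-\frac8h)\frac p{(p+1)^2}f(O)$, as
required. There are $T=\bO(p^4h^3D)$ rounds, and each takes $\bO(nhD)$ time.
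\end{proof}

The polynomial dependence on $p$ can be avoided. If $p\ge h^2$, then~\eqref{eq:multi} with
$\ell=h$ already gives a ratio of at least $(1-7/h)/p$. Using WindowGreedy in that case, and
PricedGreedy otherwise, achieves the ratio of Theorem~\ref{thm:priced} in
$n\log(p+1)\cdot\mathrm{poly}(1/\epsilon)$ time.

\paragraph{Extensions:} Appendix~B proves two further results. With $d$ additional knapsack
constraints, $n\cdot\mathrm{poly}(p,d,1/\epsilon)$ time suffices for the ratio
$\frac1{p+2d+1}-\epsilon$ when $f$ is monotone, and for $\frac1{p+2d+\bO(\sqrt d)}-\epsilon$ in
general. The algorithms of~\cite{bv,fantom,fhk,clean} for this setting are not linear in $n$,
though the monotone ratio of~\cite{clean} has a better dependence on $d$. Also, for monotone
$f$, the ratio $\frac{1-\epsilon}{p+1}$ can be reached in
$\bO(\frac n\epsilon\log\frac{\log n}\epsilon)$ time without knowing $p$, however large $p$ is.

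\section{Conclusion and Discussion}

For fixed $p$ and $\epsilon$, we have shown that a constant number of queries per element gives
the greedy ratio for monotone objectives on every $p$-set system, and the ratio
$\frac1{p+2+1/p}$ for non-monotone ones, both up to a factor $1-\epsilon$. The algorithms are
deterministic, and their dependence on $n$ is optimal. Lemmas~\ref{lem:mass} and~\ref{lem:cap} do
not refer to the search that follows them, so they may be useful for other threshold-based
algorithms.

Several limitations remain. Unlike TwinGreedyFast, TwinCaps evaluates $f$ on sets that may be
dependent, and we do not know whether this can be avoided. We also do not know whether the factor
$\log p$ is necessary. For a single matroid, we improve the running time of~\cite{han} but not its
ratio. Finally, the constants of PricedGreedy are large, and we have not tested the algorithms
experimentally.

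\section*{Appendix A: Missing Proofs}

\subsection*{A.1\quad Proof of Lemma~\ref{lem:mass}}

Fix $k\in[K]$. For any $Q\subseteq A_k$, adding the elements of $Q$ in scan order and using
submodularity gives
\begin{equation}\label{eq:sub}
f(Q)=f(\emptyset)+\sum_{e\in Q}f\bigl(e\mid Q\cap\pre(e,A_k)\bigr)
\ge\sum_{e\in Q}f\bigl(e\mid\pre(e,A_k)\bigr)=g(Q).
\end{equation}
We claim that
\begin{equation}\label{eq:extract}
\text{every $A'\subseteq A_k$ has an independent subset $Q$ with $w(A')\le4p\,f(Q)$.}
\end{equation}
Go through $A'$ in non-decreasing order of level, adding an element to $Q$ whenever $Q$ stays
independent. Let $Q_j$ be the set of elements of $Q$ of level at most $j$. Then $Q_j$ is a base of
the set of elements of $A'$ of level at most $j$. Since $A'\cap B_j$ is an independent subset of
that set, \eqref{eq:base} gives $|A'\cap B_j|\le p|Q_j|$. Hence
\[
w(A')=\sum_{j<J}2^{-j}M\,|A'\cap B_j|\le p\sum_{j<J}2^{-j}M\,|Q_j|
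\le2p\,w(Q)\le4p\,g(Q)\le4p\,f(Q).
\]
Here the second inequality sums a geometric series for each element of $Q$. This
proves~\eqref{eq:extract}. Taking $A'=A_k$ and summing over $k$ gives $w(A)\le4pKf(O)$.

Now let $X\in\I$. For $j<J$, an element of level $j$ outside $B_j$ could not be added to $B_j$ when
it was scanned, so it cannot be added at the end either. Thus $B_j$ is a base of the set of
elements of level $j$, and $X$ contains at most $p|B_j|$ of them. The elements of level $J$ have
total cap at most $n2^{-J}M\le M$. Therefore $w(X)\le p\,w(A)+M$. Finally,
\[
w(X)+w(A)/K\le(4p^2K+1+4p)f(O)\le Cf(O).\tag*{$\square$}
\]

\subsection*{A.2\quad Proof of Lemma~\ref{lem:cap}}

Fix $k\in[K]$. Starting from $S$, add the elements of $A_k\setminus S$ in scan order, and then
those of $X\setminus(S\cup A_k)$ in any order. When an element $e$ is added, the current set
contains both $S$ and $\pre(e,A_k)$. Its marginal gain is therefore at most $f(e\mid S)$, and also
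at most $f(e\mid\pre(e,A_k))\le g(e)\le w(e)$. So the gain is at most $\mu_S(e)$. Since
$\mu_S\ge0$, we get
\[
f(S\cup X\cup A_k)\le f(S)+\mu_S(A_k\setminus S)+\mu_S(X\setminus S).
\]
Now average over $k$. The twins are disjoint, so the left side averages to at least
$(1-1/K)f(S\cup X)$ by~\eqref{eq:avg}, and $\mu_S(A_k\setminus S)$ averages to
$\mu_S(A\setminus S)/K$. \hfill$\square$

\subsection*{A.3\quad Proof of Lemma~\ref{lem:window}}

Each $e\in S$ has marginal gain at least $t(e)+\lambda(e)$ when it is selected. Summing these gains
and using $f(\emptyset)\ge0$ gives $t(S)\le f(S)-\lambda(S)$.

For a real $x>0$, define
\begin{align*}
P_x&=\{e\in S:\ \theta t(e)\ge x\},\\
Y_x&=\bigl\{e\in\N\setminus S:\ \max\{2^{-D}w(e),\theta t(e)\}<x\le\mu_S(e)-\lambda(e)\bigr\}.
\end{align*}
We first show that $P_x$ is a base of $P_x\cup Y_x$. It is independent because $P_x\subseteq S$.
Let $e\in Y_x$. Then $2^{-D}w(e)<x\le w(e)$, and both ends of this range are thresholds. So the
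largest threshold $\tau\le x$ lies in the window of $e$, and it satisfies
$\tau\ge2^{-1/h}x\ge x/\theta>t(e)$. Hence $e$ was examined at threshold $\tau$ and was not
selected. Let $S'$ be the part of $S$ present at that moment. Its elements were selected at
thresholds of at least $\tau\ge x/\theta$, so $S'\subseteq P_x$. Since $\mu_S(e)>0$, submodularity
gives
\[
\min\{w(e),f(e\mid S')\}\ge\min\{w(e),f(e\mid S)\}=\mu_S(e)\ge\tau+\lambda(e).
\]
The rejection of $e$ therefore implies $S'+e\notin\I$, and so $P_x+e\notin\I$, as needed.

For any $X\in\I$, applying \eqref{eq:base} to $X\cap(P_x\cup Y_x)$ now yields
\begin{equation}\label{eq:count}
|X\cap Y_x|\le p|P_x|-|X\cap P_x| .
\end{equation}
Every $e\in Y_x$ has $w(e)\in[x,2^Dx)$, and this interval contains at most $D$ of the numbers
$2^{-j}M$. Thus $Y_x$ meets at most $D$ buckets. Each bucket is independent, so~\eqref{eq:count}
gives
\begin{equation}\label{eq:countA}
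|A\cap Y_x|\le Dp\,|P_x| .
\end{equation}
By the definition of $Y_x$, each $e\notin S$ satisfies
\begin{equation}\label{eq:layer}
\mu_S(e)\le\lambda(e)+2^{-D}w(e)+\theta t(e)+\int_0^\infty\mathbf 1[e\in Y_x]\,dx .
\end{equation}
Also, $\int_0^\infty|X\cap P_x|\,dx=\theta\,t(X\cap S)$ for every $X\subseteq\N$.
Summing~\eqref{eq:layer} over $O\setminus S$ and using~\eqref{eq:count} with $X=O$
proves~\eqref{eq:O}. Summing it over $A\setminus S$ and using~\eqref{eq:countA}
proves~\eqref{eq:A}. \hfill$\square$

\subsection*{A.4\quad Proof of Lemma~\ref{lem:price}}

Fix $e\in\N$, write $z_s=z_s(e)$, and let $m_e$ be the number of rounds that select $e$. If
$e\in R_s$, then $\lambda_s(e)<w(e)$, that is, $z_s<Z$. The counter rises only in such rounds, so it
never exceeds $Z+p$. It rises by $p$ in $m_e$ rounds and falls by at most one in each other round.
Hence $pm_e-(T-m_e)\le z_{T+1}\le Z+p\le T/h$, which gives $m_e\le\theta T/(p+1)$.

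Let $\phi(z)=z^2/2+z$. If $e\in R_s$, then
\[
\phi(z_{s+1})-\phi(z_s)=pz_s+p^2/2+p\le pz_s+2p^2 .
\]
If $e\notin R_s$, then $\phi$ falls by $z_s+1/2$ when $z_s\ge1$, and by $\phi(z_s)$ when $z_s<1$.
In both cases it falls by at least $z_s$. Since $\phi(z_1)=0\le\phi(z_{T+1})$, we get
\[
\sum_{s:\,e\notin R_s}z_s-p\sum_{s:\,e\in R_s}z_s\le2p^2m_e .
\]
Multiply by $w(e)/Z$ and sum over $e$. Each $R_s$ is independent, so Lemma~\ref{lem:mass} gives
\[
\sum_{s=1}^T\bigl[\lambda_s(\N\setminus R_s)-p\,\lambda_s(R_s)\bigr]
\le\frac{2p^2}Z\sum_{s=1}^Tw(R_s)\le\frac{2p^2CT}Zf(O)=\frac Thf(O).\tag*{$\square$}
\]

\section*{Appendix B: Extensions for Knapsack Constraints and Unknown $p$}

\subsection*{B.1\quad Additional Knapsack Constraints}

Let $c_1,\dots,c_d:\N\to\mathbb R_{\ge0}$ be costs, with $d\ge1$. A set $S$ is \emph{feasible} if
$S\in\I$ and $c_i(S)\le1$ for all $i$. In this section $O$ is an optimal feasible set, and infeasible
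singletons are deleted before $M$ is computed. Put $c=\sum_ic_i$, so that $c(X)\le d$ for feasible
$X$. The comparison of gains with total costs below follows~\cite{bv,fantom}, and the test in Step~1
is adapted from~\cite{clean}.

\begin{theorem}
Let $\kappa=1$ if $f$ is monotone and $\kappa=\frac p{p+1}$ otherwise, and let
$\beta=\frac\kappa{p+2d+1}$. A deterministic algorithm finds a feasible set of value at least
$(\beta-\epsilon)f(O)$ in $n\cdot\mathrm{poly}(p,d,1/\epsilon)$ time.
\end{theorem}

\begin{proof}
We use two observations. First, suppose that an ordered independent set is infeasible, and let $P$
be its shortest infeasible prefix. Then $c(P)>1$. The last element of $P$ and the rest of $P$ form two
feasible sets, and by submodularity and non-negativity one of them has value at least $f(P)/2$.

Second, suppose that TwinCaps inserts an element only if it also passes an extra test. The proofs of
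\eqref{eq:sub}, \eqref{eq:extract} and Lemmas~\ref{lem:cap} and~\ref{lem:window} are unaffected. Each
$B_j$ is now a base of the set of level-$j$ elements that pass the test. So for $X\in\I$,
\begin{equation}\label{eq:fail}
w(X)\le p\,w(A)+M+w(X^-),
\end{equation}
where $X^-$ is the set of elements of $X$ of level less than $J$ that fail the test.

\emph{Step 1: estimating the optimum.} Run TwinCaps with two twins and the test
$w(e)\ge c(e)\,w(A)$, where $A$ is the current union of the twins. Let $W$ be the final value of
$w(A)$. We claim that $W\le18p\,f(O)$. Assume $W>0$, and let $A'$ be the set of elements inserted when
$w(A)$ was already at least $W/2$. Then $W/2-M\le w(A')\le W/2$, and the test gives
$c(A')\le2w(A')/W\le1$. So every independent subset of $A'$ is feasible. Applying~\eqref{eq:extract}
to $A'\cap A_1$ and $A'\cap A_2$ gives $w(A')\le8p\,f(O)$, and the claim follows.

Thus $V=\max\{f(\emptyset),M,W/(18p)\}$ satisfies $0<V\le f(O)$. In the other direction,
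$w(O^-)\le dW$, so Lemma~\ref{lem:cap} with $S=\emptyset$ and~\eqref{eq:fail} give
\[
f(O)/2\le f(\emptyset)+M+(p+d+1/2)W\le20p(p+d+1)V .
\]
Hence one of the first $\bO(h\log(p+d))$ numbers $G=V,\theta V,\theta^2V,\dots$ satisfies
$f(O)\le G\le\theta f(O)$. We run Steps 2 and 3 for each of them and return the best feasible set
found. It suffices to analyze this value of $G$.

\emph{Step 2: computing the caps.} Redefine $D$ as the least positive integer with
$2^D\ge(9p^2+16pd)h^2D$, and put $K=hD$ and $C=(9p^2+16pd)K$. Then $2^{-D}C\le1/h$ still holds. Run
TwinCaps with $K$ twins and the test $g(e)\ge4phG\,c(e)$.

Every independent subset of a twin is feasible. Otherwise its shortest infeasible prefix $P$ would have
$f(P)\ge g(P)>4phG>2f(O)$ by~\eqref{eq:sub}, and the first observation would contradict the optimality
of $O$. So \eqref{eq:extract} gives $w(A)\le4pKf(O)$. For feasible $X$, the test gives
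$w(X^-)\le8phG\,c(X)\le16pdKf(O)$. Using~\eqref{eq:fail}, and the test once more, we obtain
\begin{equation}\label{eq:knap}
w(X)+\frac{w(A)}K\le Cf(O)\ \text{ for all feasible }X,\qquad
\frac{G\,c(A)}K\le\frac{w(A)}{4phK}\le\frac{f(O)}h .
\end{equation}

\emph{Step 3: the greedy rounds.} Run the rounds of PricedGreedy with these caps and parameters, passing
the prices $\lambda_s+2\beta Gc$ to WindowGreedy. If some $R_s$ is infeasible, order it by time of
selection. Each of its elements $e$ had marginal gain at least $2\beta G\,c(e)$, so its shortest
infeasible prefix has value at least $2\beta G$. The first observation then gives a feasible set of value
at least $\beta f(O)$, and we stop.

Otherwise all $R_s$ are feasible. By~\eqref{eq:knap}, both \eqref{eq:single} and the proof of
Lemma~\ref{lem:price} remain valid. As $2\beta\le1$, the extra prices add at most
\[
2\beta G\bigl(c(O)+c(A)/K\bigr)\le2\beta\theta d\,f(O)+f(O)/h
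\]
to the right side of~\eqref{eq:round}. We average as before, using $f(R_s\cup O)\ge f(O)$ when $f$ is
monotone. In place of~\eqref{eq:final} we get
\[
(1-4/h)\,\kappa f(O)\le(p+1)f(S^*)+3f(O)/h+2\beta d\,f(O).
\]
Since $\kappa-2\beta d=(p+1)\beta$, this gives $f(S^*)\ge(\beta-7/h)f(O)$. The number of guesses, the
number of rounds and the work per element in a round are all polynomial in $p$, $d$ and $1/\epsilon$.
\end{proof}

A $p$-set system is also a $p'$-set system for every $p'\ge p$. Applying the theorem with
$p'=\max\{p,\sqrt{2d+1}\}$ gives $1/\beta\le p+2d+2+2\sqrt{2d+1}$ in the non-monotone case.

\subsection*{B.2\quad Unknown $p$}

\begin{theorem}
There is a deterministic algorithm that is not given $p$, runs in
$\bO(\frac n\epsilon\log\frac{\log n}\epsilon)$ time, and has ratio $\frac{1-\epsilon}{p+1}$ for monotone
$f$ on every $p$-set system.
\end{theorem}

\begin{proof}
Let $D$ be the least positive integer with $2^D\ge2h^2DJ$, and let $K=hD$. Run TwinCaps, and then run
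WindowGreedy with $\ell=1$ and $\lambda=0$ to obtain $S$. Among the $KJ$ independent sets $A_k\cap B_j$,
let $Q$ have the largest total cap. Return the better of $S$ and $Q$. This takes $\bO(nhD)$ time, where
$D=\bO(\log(hJ))$.

By~\eqref{eq:sub}, $f(Q)\ge w(Q)/2\ge w(A)/(2KJ)$. Lemmas~\ref{lem:cap} and~\ref{lem:window} and the bound
$w(O)\le p\,w(A)+M$ hold for any $D$ and $K$. So \eqref{eq:err} can be replaced by
\[
2^{-D}\bigl(w(O)+w(A)/K\bigr)\le2^{-D}\bigl((p+1)w(A)+M\bigr)\le\frac{(p+1)f(Q)+f(O)}h .
\]
The derivation of~\eqref{eq:single} then gives
\[
(1-2/h)f(O)\le(\theta^2+1/h)(p+1)\max\{f(S),f(Q)\}.
\]
Since $\theta^2+1/h\le\theta^3$, the ratio is at least $(1-5/h)/(p+1)$.
\end{proof}

\end{document}
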